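\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic differential games for fully coupled FBSDEs with jumps:\\ a short proof of the viscosity property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of a theorem of Li and Wei on zero-sum games whose payoff is defined by a fully coupled forward-backward stochastic differential equation (FBSDE) with jumps. For a scalar state and Lipschitz coefficients satisfying a monotonicity condition and a growth condition on the jumps, the lower and the upper value functions are deterministic and continuous, and they are viscosity solutions of Isaacs equations combined with an algebraic equation. We insert the test function into the forward equation and regard the resulting process as the solution of a perturbed FBSDE. A comparison estimate, obtained by stopping when two forward components meet, then gives both the continuity in time and the viscosity inequalities. The proof uses no backward semigroup, no small-time theory and no $L^p$-estimate with $p>2$ for FBSDEs. It does not require the diffusion coefficient to have a small Lipschitz constant in $z$.

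\bigskip
\noindent\textbf{Keywords.} Fully coupled FBSDEs with jumps, stochastic differential game, Isaacs equation, value function, comparison theorem, viscosity solution

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) goes back to Pardoux, Peng \cite{PP}. When the solution of a BSDE enters the coefficients of the forward equation, one obtains a fully coupled FBSDE. Ma, Protter and Yong \cite{MPY} solved such systems by means of partial differential equations. Hu, Peng \cite{HP} and Peng, Wu \cite{PW} solved them under monotonicity conditions, and Wu \cite{W1,W2} extended this to systems with jumps. The link between BSDEs with jumps and integral-partial differential equations is due to Barles, Buckdahn and Pardoux \cite{BBP}.

The viscosity approach to zero-sum stochastic differential games began with Fleming, Souganidis \cite{FS}. Payoffs given by decoupled FBSDEs were treated by Buckdahn, Li \cite{BL} and, with jumps, by Buckdahn, Hu and Li \cite{BHL}. Control problems for fully coupled systems without jumps were studied by Li, Wei \cite{LWc}, Li \cite{L} and, with several simplifications, by Hu, Ji and Xue \cite{HJX}. These works on FBSDEs all use the backward semigroups of Peng \cite{Pe}.

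We are concerned with the game of Li, Wei \cite{LW}. Two controls $u,v$ act on the system
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX_s&=b(s,\Pi_s,u_s,v_s)ds+\sigma(s,\Pi_s,u_s,v_s)dB_s+\int_Eh(s,\Pi_{s-},u_s,v_s,e)\tilde\mu(ds,de),\\
dY_s&=-f\Big(s,\Pi_s,\int_EK_sl\,d\lambda,u_s,v_s\Big)ds+Z_sdB_s+\int_EK_s(e)\tilde\mu(ds,de),\\
X_t&=\zeta,\qquad Y_T=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $X,Y$ are real-valued, $\Pi_s=(X_s,Y_s,Z_s)$ and $\Pi_{s-}=(X_{s-},Y_{s-},Z_s)$. The payoff is $J(t,\zeta;u,v):=Y_t$. The lower and the upper value functions are
\begin{equation}\label{values}
W(t,x)=\essinf_{\beta}\esssup_{u}J(t,x;u,\beta(u)),\qquad
U(t,x)=\esssup_{\alpha}\essinf_{v}J(t,x;\alpha(v),v),
\end{equation}
where $\alpha,\beta$ range over nonanticipative strategies. For a smooth function $\varphi(s,\xi)$ put
\begin{equation}\label{F}
F^\varphi(s,\xi,u,v)=\partial_s\varphi+\frac12|\sigma|^2D^2\varphi+bD\varphi+\int_E(\kappa-hD\varphi)\,d\lambda+f\Big(s,\xi,\varphi,\psi,\int_E\kappa l\,d\lambda,u,v\Big).
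\end{equation}
Here $b,\sigma,h$ are evaluated at $(s,\xi,\varphi(s,\xi),\psi,u,v)$, the function $\kappa$ on $E$ is $\varphi(s,\xi+h)-\varphi(s,\xi)$, and $\psi=\psi(s,\xi,u,v)$ solves the algebraic equation
\begin{equation}\label{alg}
\psi=D\varphi(s,\xi)\,\sigma(s,\xi,\varphi(s,\xi),\psi,u,v).
\end{equation}
The main theorem of \cite{LW} (Theorem 4.1 there) says that, under the Lipschitz, growth and monotonicity conditions recalled in Section 2 and some further hypotheses, $W$ and $U$ are deterministic, continuous viscosity solutions of the Isaacs equations
\begin{align}
\sup_{u}\inf_{v}F^W(t,x,u,v)&=0,\qquad W(T,\cdot)=\Phi,\label{lower}\\
\inf_{v}\sup_{u}F^U(t,x,u,v)&=0,\qquad U(T,\cdot)=\Phi.\label{upper}
\end{align}
Its proof draws on the companion paper \cite{LWp} for small-time solvability, a comparison theorem proved through a dual FBSDE, and $L^p$-estimates. It then passes through a dynamic programming principle (DPP) for the backward semigroup and a chain of four auxiliary BSDEs.

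We prove this theorem (Theorem \ref{main}) without these tools. The only result on coupled systems that we quote is Wu's existence and uniqueness theorem, which is already needed to define $J$. The argument rests on two observations. First, comparison follows from It\^o's formula for the product $(X-X')(Y-Y')$, stopped when $X$ and $X'$ meet. Second, substituting $Y=\varphi(s,X)$ and $Z=\psi$ in the first line of \eqref{fbsde} gives an ordinary forward SDE, whose solution also satisfies the second line up to the error $F^\varphi ds$. Together they give a one-step estimate for $W-\varphi$ (Theorem \ref{step}), from which the time regularity and both viscosity inequalities follow.

The smallness condition (H3.1)(i) and the condition (H4.1) of \cite{LW} are not needed, and test functions need not be monotone. The semigroup DPP of \cite{LW} and its separate uniqueness theorem are neither used nor reproved here.

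Several ingredients have predecessors. The forward equation is that of the four step scheme \cite{MPY}, with a test function in place of a classical solution. Test functions and smooth supersolutions are used similarly in stochastic target problems and games \cite{ST,BN}, and basing a strategy on an auxiliary motion recalls the guides of Krasovskii, Subbotin \cite{KS}. Hu, Ji and Xue \cite[proof of Theorem 3.5]{HJX} already treat a concatenation of two solutions as the solution of a perturbed FBSDE. In the duality proofs of comparison \cite{W2,LWp}, it is the adjoint process that is stopped at its first zero. Proposition \ref{comp}(i) is the usual estimate under monotonicity \cite{PW,LWp}. The pasting of strategies follows \cite{BL}, the transformation in Proposition \ref{det} comes from \cite{BHL}, and Lemma \ref{loc} adapts the standard equivalence of definitions for nonlocal equations \cite{BBP,BI}.

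Section 2 contains the assumptions and the comparison estimate. Section 3 proves the one-step estimate and the regularity of $W$, and Section 4 the viscosity property.

\section{Preliminaries}

We work on the completed canonical Wiener--Poisson space $(\Omega,\F,P)$ with time axis $\R$, as in \cite{BHL,LW}. It carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $\mu$ on $\R\times E$, where $E=\R^\ell\setminus\{0\}$. The compensator is $ds\,\lambda(de)$, with $\int_E(1\wedge|e|^2)\lambda(de)<\infty$, and $\tilde\mu$ is the compensated measure. The $\sigma$-field $\F_t$ is generated by the null sets and the increments of $B$ and $\mu$ on $(-\infty,t]$. We write $\E_t=\E[\,\cdot\,|\F_t]$ and $\|\chi\|_t=(\E_t\chi^2)^{1/2}$. Relations between random variables hold almost surely, and $C$ denotes a deterministic constant that never depends on the controls.

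\subsection{Fully coupled FBSDEs with jumps}

Fix $T>0$ and compact metric spaces $\UU,\VV$. The controls $u,v$ are predictable processes with values in $\UU,\VV$. The coefficients of \eqref{fbsde} are deterministic and measurable; $\sigma$ is $\R^d$-valued and the others are real-valued. With $\pi=(x,y,z)\in\R\times\R\times\R^d$, we assume the following for some $L>0$.

\begin{description}
\item[(H2.1)] (i) $b,\sigma,h,f$ are continuous in $(t,u,v)$. The functions $b,\sigma,f,\Phi$ are $L$-Lipschitz in their remaining variables, and $h(t,\cdot,u,v,e)$ is $\rho(e)$-Lipschitz, where $\rho\in L^2(\lambda)$.

(ii) $f(t,\pi,k,u,v)$ is nondecreasing in $k\in\R$, and $0\le l(e)\le L(1\wedge|e|)$.

(iii) $|h(t,\pi,u,v,e)|\le L(1\wedge|e|)(1+|x|+|y|)$.

\item[(H2.2)] For all $t,u,v$, all $\pi,\pi'$ and all $k,k'\in L^2(\lambda)$,
\[
-\hat f\hat x+\hat b\hat y+\hat\sigma\cdot\hat z+\int_E\hat h\hat k\,d\lambda\le-c_1\hat x^2-c_2(\hat y^2+|\hat z|^2)-c_3\int_E\hat k^2d\lambda,
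\qquad \hat\Phi\hat x\ge c_4\hat x^2 .
\]
A hat denotes the difference between the values at $(\pi,k)$ and at $(\pi',k')$, and $f$ is evaluated at $\int_Ekl\,d\lambda$, resp.\ $\int_Ek'l\,d\lambda$. The constants $c_i$ are nonnegative, and $c_1+c_2$, $c_1+c_3$, $c_2+c_4$, $c_3+c_4$ are positive.
\end{description}

These are the conditions (H2.2), (H2.3) and (H3.1)(ii) of \cite{LW} for the game. There the left-hand sides of the monotonicity condition carry a factor $G\ne0$. Dividing by $|G|$, and changing $x$ into $-x$ if $G<0$, reduces to $G=1$.

A solution of \eqref{fbsde} is a quadruple with $X,Y$ adapted and c\`adl\`ag, $Z,K$ predictable, and
\[
\E\Big[\sup_{t\le s\le T}(X_s^2+Y_s^2)+\int_t^T\Big(|Z_s|^2+\int_EK_s^2\,d\lambda\Big)ds\Big]<\infty .
\]

\begin{lemma}[Wu \cite{W1,W2}]\label{wu}
For all controls and all $\zeta\in L^2(\F_t)$, the system \eqref{fbsde} has a unique solution. The same holds for random coefficients ($b,\sigma,f$ progressive, $h$ predictable, $\Phi$ $\F_T$-measurable) that satisfy the above Lipschitz conditions and {\rm(H2.2)} uniformly in $\omega$ and are square integrable at the origin.
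\end{lemma}

Taking $\hat x=\hat y=0$ and $\hat k=0$ in (H2.2) gives
\begin{equation}\label{sigma}
\big(\sigma(t,x,y,z,u,v)-\sigma(t,x,y,z',u,v)\big)\cdot(z-z')\le0 .
\end{equation}
The assumptions also have a strong consequence for $h$.

\begin{lemma}\label{h}
For $e$ outside a fixed $\lambda$-null set, $h$ is nondecreasing in $x$ and does not depend on $(y,z)$.
\end{lemma}

\begin{proof}
Fix $t,u,v$ and $\pi,\pi'$ with $x\ge x'$. Let $\lambda(A)<\infty$, and take $k=-n\mathbf 1_A$, $k'=0$ in (H2.2). By (H2.1)(ii), $-\hat f\hat x$ is bounded below uniformly in $n\ge1$. Hence $-n\int_A\hat h\,d\lambda$ is bounded above, so $\int_A\hat h\,d\lambda\ge0$. Thus $\hat h\ge0$, $\lambda$-a.e. By continuity and separability, one null set serves for all $t,u,v,\pi,\pi'$. If $x=x'$, we may exchange $\pi$ and $\pi'$, and get $\hat h=0$.
\end{proof}

We set $h=0$ on this null set and write $h(t,x,u,v,e)$ from now on.

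\subsection{A comparison estimate}

Fix $t<T$ and the controls. A \emph{perturbation} is an adapted c\`adl\`ag process $R$ on $[t,T]$ with $R_t=0$, whose total variation $\mathrm{TV}(R)$ belongs to $L^2$, and which jumps only at finitely many deterministic times. Add the term $-dR_s$ to the right-hand side of the equation for $Y$ in \eqref{fbsde}. In the unknown $Y+R$, the new system has the coefficients $b(s,x,y-R_s,z,u_s,v_s)$, and so on, and the terminal function $\Phi+R_T$. By Lemma \ref{wu} it has a unique solution. We denote its value $Y_t$ by $J^R(t,\zeta)$, so that $J^0=J$.

\begin{proposition}\label{comp}
Under {\rm(H2.1)} and {\rm(H2.2)} there is a constant $C$, depending only on the coefficients, $\lambda$ and $T$, such that:

{\rm(i)} $|J^R(t,\zeta)-J^{R'}(t,\zeta')|\le C\big(|\zeta-\zeta'|+\|\mathrm{TV}(R-R')\|_t\big)$;

{\rm(ii)} if $\zeta\ge\zeta'$ and $R-R'$ is nondecreasing, then $J^R(t,\zeta)\ge J^{R'}(t,\zeta')$;

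{\rm(iii)} $|J(t,x)|\le C(1+|x|)$.
\end{proposition}

\begin{proof}
Hats now denote differences between the two solutions. Apply It\^o's formula to $\hat X\hat Y$. Since $\hat X$ does not jump at deterministic times, it has no covariation with $\hat R$. The local martingale part is a martingale, because all the other terms have integrable suprema. By (H2.2), for every stopping time $S$ with values in $[t,T]$,
\begin{equation}\label{product}
\hat X_t\hat Y_t\ge\E_t\Big[\hat X_S\hat Y_S+\int_t^S\big(c_1\hat X_s^2+c_2\hat Y_s^2+c_2|\hat Z_s|^2\big)ds+\int_{(t,S]}\hat X_{s-}\,d\hat R_s\Big].
\end{equation}

(i) Put $a=|\hat\zeta|+\|\mathrm{TV}(\hat R)\|_t$ and
\[
N=\big\|\sup_s|\hat X_s|\big\|_t+|\hat Y_t|,\qquad N_1=\E_t\Big[\hat X_T^2+\int_t^T\hat X_s^2ds\Big],\qquad N_2=\E_t\int_t^T(\hat Y_s^2+|\hat Z_s|^2)ds .
\]
Apply the standard $L^2$-estimate for Lipschitz SDEs to $\hat X$, and that for Lipschitz BSDEs \cite[Proposition 2.2]{BBP} to $\hat Y+\hat R$. They give
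\[
\E_t\sup_s\hat X_s^2\le C(a^2+N_2),\qquad \hat Y_t^2+N_2\le C(a^2+N_1).
\]
As $N_1\le C\,\E_t\sup_s\hat X_s^2$, it follows that $N^2\le C(a^2+N_1\wedge N_2)$. Next, \eqref{product} with $S=T$ yields $(c_1\wedge c_4)N_1+c_2N_2\le aN$, and at least one of $c_1\wedge c_4$ and $c_2$ is positive. Hence $N^2\le C(a^2+aN)$, and so $N\le Ca$.

(ii) By (i) we may replace $\zeta$ by $\zeta+1/n$, and so assume $\hat X_t>0$. Let
\[
S=\inf\{s\ge t:\hat X_s\le0\}\wedge T .
\]
Then $\hat X_{s-}\ge0$ on $(t,S]$. By Lemma \ref{h} the jumps of $\hat X$ on this interval are nonnegative, so $\hat X_S\ge0$. If $S<T$, then $\hat X_S=0$. If $S=T$, then $\hat X_S\hat Y_S\ge0$ because $\Phi$ is nondecreasing. Every term on the right of \eqref{product} is therefore nonnegative, and $\hat Y_t\ge0$.

(iii) Let $X$ solve the forward equation from $x$ with $Y=0$, $Z=0$. Then $(X_s,\Phi(X_T)\mathbf 1_{\{s=T\}},0,0)$ solves the system perturbed by $R_s=-\int_t^sf(r,X_r,0,0,0,u_r,v_r)dr-\Phi(X_T)\mathbf 1_{\{s=T\}}$. Thus $J^R(t,x)=0$. Since $\|\mathrm{TV}(R)\|_t\le C(1+|x|)$, the claim follows from (i).
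\end{proof}

If $R=R^+-R^-$ with nondecreasing perturbations $R^\pm$, then $J^{-R^-}\le J^R\le J^{R^+}$ by (ii). Hence, by (i),
\begin{equation}\label{onesided}
\pm\big(J^R(t,x)-J(t,x)\big)\le C\|R^\pm_T\|_t .
\end{equation}

\section{A one-step estimate for stochastic differential games}

From now on (H2.1) and (H2.2) are in force. Let $\mathcal U_{t,t'}$ and $\mathcal V_{t,t'}$ be the sets of controls on $[t,t']$, identified when they agree $ds\,dP$-a.e.

\begin{definition}
A map $\beta:\mathcal U_{t,T}\to\mathcal V_{t,T}$ is a \emph{nonanticipative strategy}, written $\beta\in\mathcal B_{t,T}$, if for every stopping time $S$ with values in $[t,T]$, $u=u'$ on $[\![t,S]\!]$ implies $\beta(u)=\beta(u')$ on $[\![t,S]\!]$. Strategies $\alpha:\mathcal V_{t,T}\to\mathcal U_{t,T}$ are defined symmetrically.
\end{definition}

The value functions are given by \eqref{values}, and they equal $\Phi$ at time $T$. We study $W$ and deduce the results for $U$ at the end.

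\begin{proposition}\label{det}
$W(t,x)$ is deterministic and nondecreasing in $x$. Moreover, $|W(t,x)|\le C(1+|x|)$ and $|W(t,x)-W(t,x')|\le C|x-x'|$.
\end{proposition}

\begin{proof}
The monotonicity and the two bounds are inherited from $J$ by Proposition \ref{comp}. Let $\tau=\tau_n:\Omega\to\Omega$ exchange the increments of $B$ and $\mu$ on $(t-2n,t-n]$ with those on $(t-n,t]$. This involution preserves $P$, each $\F_s$ with $s\ge t$, and the increments after $t$. By uniqueness,
\[
J(t,x;u,v)\circ\tau=J(t,x;u\circ\tau,v\circ\tau).
\]
The map $u\mapsto u\circ\tau$ permutes $\mathcal U_{t,T}$. Since $S\circ\tau$ is a stopping time whenever $S\ge t$ is, the map $\beta\mapsto\beta(\cdot\circ\tau)\circ\tau$ permutes $\mathcal B_{t,T}$. Composition with $\tau$ commutes with essential suprema and infima. Hence $\chi=W(t,x)$ satisfies $\chi\circ\tau_n=\chi$.

Let $\chi_n$ be the conditional expectation of $\chi$ given the increments on $(t-n,t]$. As $\chi$ is bounded and $\F_t$-measurable, $\chi_n\to\chi$ in $L^2$, and therefore also $\chi_n\circ\tau_n\to\chi$. But $\chi_n$ and $\chi_n\circ\tau_n$ are independent. Thus $\E\chi^2=(\E\chi)^2$.
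\end{proof}

We shall paste controls and strategies by means of two facts, valid for $A\in\F_t$.
\begin{itemize}
\item[(a)] If $(\zeta,u,v)=(\zeta',u',v')$ on $A$, then $J(t,\zeta;u,v)=J(t,\zeta';u',v')$ on $A$. Indeed, replacing the first solution by the second on $A$ gives again a solution of the first system.
\item[(b)] If $u=u'$ on $A$ and $\beta\in\mathcal B_{t,T}$, then $\beta(u)=\beta(u')$ on $A$. To see this, take $S=T\mathbf 1_A+t\mathbf 1_{A^c}$.
\end{itemize}

\begin{lemma}\label{opt}
Let $\eta>0$.

{\rm(i)} There is $\beta\in\mathcal B_{t,T}$ such that $J(t,x;u,\beta(u))\le W(t,x)+\eta$ for all $u\in\mathcal U_{t,T}$.

{\rm(ii)} For each $\beta\in\mathcal B_{t,T}$ there is $u\in\mathcal U_{t,T}$ such that $J(t,x;u,\beta(u))\ge W(t,x)-\eta$.
\end{lemma}

\begin{proof}
An essential infimum is the infimum of a countable subfamily. So there are strategies $\beta^n$ and an $\F_t$-partition $(A_n)$ with $\esssup_uJ(t,x;u,\beta^n(u))\le W(t,x)+\eta$ on $A_n$. Set $\beta(u)=\beta^n(u)$ on $A_n$ and use (a). For (ii), choose in the same way controls $u^n$ and a partition with $J(t,x;u^n,\beta(u^n))\ge W(t,x)-\eta$ on $A_n$. Set $u=u^n$ on $A_n$ and use (b) and (a).
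\end{proof}

We turn to the algebraic equation.

\begin{lemma}\label{algebra}
For $p\ge-1/(2L)$, the equation $z=p\,\sigma(s,x,y,z,u,v)$ has a unique solution $z\in\R^d$. It satisfies $|z|\le C|p|(1+|x|+|y|)$, is continuous in all the parameters, and is locally Lipschitz in $(x,y,p)$, uniformly in $(s,u,v)$.
\end{lemma}

\begin{proof}
The Lipschitz map $\Gamma(z)=z-p\,\sigma(s,x,y,z,u,v)$ satisfies $(\Gamma(z)-\Gamma(z'))\cdot(z-z')\ge\frac12|z-z'|^2$. This follows from \eqref{sigma} if $p\ge0$, and from the Lipschitz bound otherwise. Hence $z\mapsto z-\theta\Gamma(z)$ is a contraction for small $\theta>0$, and $\Gamma$ has a unique zero $z$. Moreover, $|z-z'|\le2|\Gamma(z')|$ for every $z'$. Taking $z'=0$ gives the bound, and taking for $z'$ the solution for other parameters gives the regularity.
\end{proof}

Let $t<t'\le T$. We call $\varphi$ \emph{admissible on} $[t,t']$ if $\varphi\in C^3_{l,b}([t,t']\times\R)$ and $D\varphi\ge-1/(2L)$. Here $C^3_{l,b}$ means that the derivatives of orders one to three are continuous and bounded. For such $\varphi$, Lemma \ref{algebra} shows that \eqref{alg} defines a continuous function $\psi$, locally Lipschitz and of linear growth in $\xi$, uniformly in $(s,u,v)$. In \eqref{F} we have $|\kappa|\le C|h|$ and $|\kappa-hD\varphi|\le Ch^2$. So (H2.1) and dominated convergence show that, for constants $c\in[-1,1]$,
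\begin{equation}\label{Freg}
F^{\varphi+c}(s,\xi,u,v)\ \text{ is continuous in }(c,s,\xi,u,v),\qquad |F^{\varphi+c}(s,\xi,u,v)|\le C(1+\xi^2).
\end{equation}

Given controls $u,v$ on $[t,t']$, the \emph{guide} is the solution of the forward SDE
\begin{equation}\label{guide}
dX_s=b(s,\Pi_s,u_s,v_s)ds+\sigma(s,\Pi_s,u_s,v_s)dB_s+\int_Eh(s,X_{s-},u_s,v_s,e)\tilde\mu(ds,de),\quad X_t=x,
\end{equation}
where now $\Pi_s=(X_s,\varphi(s,X_s),\psi(s,X_s,u_s,v_s))$. The coefficients are locally Lipschitz and of linear growth, so there is a unique solution. By pathwise uniqueness, controls that agree up to a stopping time have guides that agree up to that time. We also have the usual moment bounds
\begin{equation}\label{moment}
\E_t\sup_{t\le s\le t'}|X_s-x|^n\le C(t'-t)\big(1+|x|+|\varphi(t,x)|\big)^n,\qquad n=2,4,
\end{equation}
where $C$ depends on $\varphi$ only through the bounds on its first derivatives. They follow from the Burkholder--Kunita inequality \cite{Ku} and Gronwall's lemma, since $\int_E|h(s,\xi,u,v,e)|^n\lambda(de)\le C(1+|\xi|)^n$ by (H2.1)(iii). Finally, using positive and negative parts, put
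\[
\Delta^\pm(u,v)=\Big\|\int_t^{t'}(F^\varphi)^\pm(s,X_s,u_s,v_s)\,ds+(W-\varphi)^\pm(t',X_{t'})\Big\|_t .
\]

\begin{theorem}\label{step}
Under {\rm(H2.1)} and {\rm(H2.2)} there is a constant $C_0$, independent of $t,t',x$ and $\varphi$, with the following property. Let $\varphi$ be admissible on $[t,t']$ and let $a\ge0$.

{\rm(i)} If $\gamma:\UU\to\VV$ is Borel and $\Delta^+(u,\gamma(u))\le a$ for all $u\in\mathcal U_{t,t'}$, then $W(t,x)\le\varphi(t,x)+C_0a$.

{\rm(ii)} If $u_0\in\UU$ and $\Delta^-(u_0,v)\le a$ for all $v\in\mathcal V_{t,t'}$, then $W(t,x)\ge\varphi(t,x)-C_0a$.
\end{theorem}

\begin{proof}
Let $u,v$ be any controls on $[t,T]$ and let $X$ be their guide. For $s<t'$ set
\[
Y_s=\varphi(s,X_s),\quad Z_s=\psi(s,X_{s-},u_s,v_s),\quad K_s(e)=\varphi\big(s,X_{s-}+h(s,X_{s-},u_s,v_s,e)\big)-\varphi(s,X_{s-}).
\]
On $[t',T]$ let $(X,Y,Z,K)$ be the solution of \eqref{fbsde} started at $(t',X_{t'})$. Then $Y$ jumps at $t'$ by
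\[
\chi=J(t',X_{t'};u,v)-\varphi(t',X_{t'}).
\]
Write $F_s=F^\varphi(s,X_s,u_s,v_s)$. By It\^o's formula and \eqref{alg}, the quadruple solves the system perturbed by
\[
R_s=-\int_t^{s\wedge t'}F_r\,dr-\chi\mathbf 1_{\{s\ge t'\}};
\]
the required integrability comes from \eqref{Freg} and \eqref{moment}. Hence $J^R(t,x)=\varphi(t,x)$, and \eqref{onesided} gives
\begin{equation}\label{key}
\pm\big(J(t,x;u,v)-\varphi(t,x)\big)\le C_0\Big\|\int_t^{t'}F_s^\pm\,ds+\chi^\pm\Big\|_t .
\end{equation}
It remains to play almost optimally after $t'$; if $t'=T$, there is nothing to choose. Let $\eta>0$ and $A_j=\{j\eta\le X_{t'}<(j+1)\eta\}$ for $j\in\mathbb Z$.

(i) Take $\beta^j\in\mathcal B_{t',T}$ from Lemma \ref{opt}(i) at the point $(t',j\eta)$. For $u\in\mathcal U_{t,T}$, form the sets $A_j$ with the guide of $(u,\gamma(u))$, and define
\[
\beta(u)=\gamma(u)\ \text{ on }[t,t'],\qquad \beta(u)=\beta^j(u|_{[t',T]})\ \text{ on }(t',T]\times A_j .
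\]
This map is nonanticipative. Indeed, if $u=u'$ on $[\![t,S]\!]$, then the two guides agree at time $t'$ on $\{S>t'\}$, and each $\beta^j$ gives the same answer to $u$ and $u'$ on $[\![t',S\vee t']\!]$. By (a) and the Lipschitz continuity of $J$ and $W$,
\[
J(t',X_{t'};u,\beta(u))\le W(t',X_{t'})+C\eta .
\]
So \eqref{key} gives $J(t,x;u,\beta(u))\le\varphi(t,x)+C_0a+C\eta$ for all $u$. The same bound follows for $W(t,x)$, and we let $\eta\to0$.

(ii) Fix $\beta\in\mathcal B_{t,T}$. For $w\in\mathcal U_{t',T}$, let $u_0\oplus w$ equal $u_0$ up to time $t'$ and $w$ afterwards. As $\beta$ is nonanticipative, $v=\beta(u_0\oplus w)|_{[t,t']}$ does not depend on $w$, and $\beta'(w)=\beta(u_0\oplus w)|_{[t',T]}$ defines an element of $\mathcal B_{t',T}$. Take $w^j$ from Lemma \ref{opt}(ii) for $\beta'$ at $(t',j\eta)$. Form the sets $A_j$ with the guide of $(u_0,v)$, and put $u=u_0\oplus w$, where $w=w^j$ on $A_j$. By (b), (a) and Lipschitz continuity,
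\[
J(t',X_{t'};u,\beta(u))\ge W(t',X_{t'})-C\eta .
\]
So \eqref{key} gives $J(t,x;u,\beta(u))\ge\varphi(t,x)-C_0a-C\eta$. Since $\beta$ and $\eta$ are arbitrary, (ii) follows.
\end{proof}

\begin{proposition}\label{holder}
$|W(t,x)-W(t',x)|\le C(1+|x|)|t-t'|^{1/2}$ for all $t,t'\in[0,T]$ and $x\in\R$.
\end{proposition}

\begin{proof}
Let $t<t'$ and take the constant function $\varphi=W(t',x)$. Then $\psi=0$ and
\[
|F^\varphi(s,\xi,u,v)|=|f(s,\xi,\varphi,0,0,u,v)|\le C(1+|x|+|\xi-x|),\qquad |(W-\varphi)(t',\xi)|\le C|\xi-x| .
\]
By \eqref{moment}, $\Delta^\pm(u,v)\le C(1+|x|)(t'-t)^{1/2}$ for all controls. Apply Theorem \ref{step}.
\end{proof}

\section{Viscosity solutions of the Isaacs equations}

Let $\varphi\in C^3_{l,b}([0,T]\times\R)$ and $(t,x)\in[0,T)\times\R$. We say that $\varphi$ \emph{touches $W$ from above} at $(t,x)$ if $\varphi\ge W$ near $(t,x)$, with equality at that point. A radius $\delta\in(0,\infty]$ is \emph{compatible} if $\varphi\ge W$ also holds at the points $(t,x+h(t,x,u,v,e))$, for all $u,v$ and $\lambda$-a.e.\ $e$ with $|e|<\delta$. For touching from below, both inequalities are reversed. All small $\delta$ are compatible, by (H2.1)(iii). If the extremum of $W-\varphi$ is global, every $\delta\in(0,\infty]$ is compatible.

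Since $W$ is nondecreasing in $x$, we have $D\varphi(t,x)\ge0$ at any touching point. Thus \eqref{alg} has a unique solution there. Let $F^\varphi_\delta(t,x,u,v)$ be the expression \eqref{F} in which $\kappa(e)$ is replaced by $W(t,x+h)-W(t,x)$ for $|e|\ge\delta$. In particular $F^\varphi_\infty=F^\varphi$.

\begin{definition}\label{visc}
The continuous function $W$ is a \emph{viscosity subsolution} of \eqref{lower} if $W(T,\cdot)\le\Phi$ and
\[
\sup_{u\in\UU}\inf_{v\in\VV}F^\varphi_\delta(t,x,u,v)\ge0
\]
whenever $\varphi$ touches $W$ from above at $(t,x)$ and $\delta$ is compatible. It is a \emph{viscosity supersolution} if the reverse inequalities hold, with $\varphi$ touching from below. It is a \emph{viscosity solution} if it is both. For \eqref{upper}, replace $W$ by $U$ and $\sup_u\inf_v$ by $\inf_v\sup_u$.
\end{definition}

\begin{remark}
This covers both Definition 4.1 ($\delta<\infty$) and Definition 4.2 ($\delta=\infty$) of \cite{LW}. Those definitions are worded with local extrema, while the proof in \cite{LW} works with global ones. For a merely local extremum, some restriction on $\delta$ is necessary even for smooth solutions. For example, let $b=-y$, $\sigma=-cz$ with small $c>0$, $f=x$, $\Phi(x)=x$, $l=0$ and $h=1\wedge|e|$, and let $\lambda$ be the Dirac mass at a unit vector. Then $W(t,x)=x$. A nondecreasing $\varphi(\xi)$ equal to $\xi$ near $0$, with $\varphi(1)=\frac12$, gives $F^\varphi_\delta=-\frac12$ at $(t,0)$ for $\delta>1$.
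\end{remark}

\begin{theorem}\label{main}
Assume {\rm(H2.1)} and {\rm(H2.2)}. Then $W$ and $U$ are deterministic, Lipschitz in $x$, and $\frac12$-H\"older continuous in $t$ with constant $C(1+|x|)$. Moreover, $W$ is a viscosity solution of \eqref{lower} and $U$ is a viscosity solution of \eqref{upper}.
\end{theorem}

We first reduce to admissible test functions that touch globally. This is done by taking a smoothed minimum of $\varphi$ and a smooth majorant of $W$.

\begin{lemma}\label{loc}
Let $\varphi$ touch $W$ from above at $(t,x)$, and let $\delta$ be compatible. For all small $\eta>0$ there is $\varphi_\eta$, admissible on $[t,t+\eta^2]$, such that $\varphi_\eta\ge W$ on $[t,t+\eta^2]\times\R$, $\varphi_\eta(t,x)=W(t,x)$, and
\[
F^{\varphi_\eta}(t,x,u,v)\le F^\varphi_\delta(t,x,u,v)+C\eta ,
\]
with $C$ independent of $\eta,u,v$. For touching from below, the same holds with both inequalities reversed and $-C\eta$ in place of $C\eta$.
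\end{lemma}

\begin{proof}
Choose $r>0$ such that $\varphi\ge W$ and $D\varphi\ge-1/(4L)$ on $[t,t+r]\times[x-r,x+r]$. The expression \eqref{F} is nondecreasing in $\kappa$. By compatibility, decreasing $\delta$ can therefore only decrease $F^\varphi_\delta$. So we may assume that $\delta<\infty$ and $|h(t,x,u,v,e)|\le r$ for $|e|<\delta$.

Let $\varrho_\eta$ be a smooth even probability density supported in $[-\eta,\eta]$, and put
\[
w(\xi)=(W(t,\cdot)*\varrho_\eta)(\xi)+C_1\eta\sqrt{1+\xi^2},\qquad \tilde\varphi(s,\xi)=\varphi(s,\xi)+C_2\eta(\xi-x)^4 .
\]
By Propositions \ref{det} and \ref{holder} we can fix $C_1$, and then $C_2$, independently of small $\eta$, so that for $s\in[t,t+\eta^2]$
\[
W+2\eta\le w\le W+C\eta(1+|\xi|)\ \text{ for all }\xi,\qquad \tilde\varphi\ge w+\eta\ \text{ for }r/2\le|\xi-x|\le r .
\]
The function $m=\min(\cdot,0)*\varrho_\eta$ satisfies $0\le m'\le1$ and $m(a)\le\min(a,0)$, with equality for $|a|\ge\eta$. Define
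\[
\varphi_\eta=w+m(\tilde\varphi-w)\ \text{ for }|\xi-x|\le r,\qquad \varphi_\eta=w\ \text{ elsewhere}.
\]
The two formulas agree for $r/2\le|\xi-x|\le r$, so $\varphi_\eta\in C^3_{l,b}$. For small $\eta$ we have $Dw\ge-1/(2L)$ everywhere and $D\tilde\varphi\ge-1/(2L)$ for $|\xi-x|\le r$. On this interval $D\varphi_\eta$ is a convex combination of the two, so $\varphi_\eta$ is admissible. Where $|\xi-x|\le r$ and $\tilde\varphi-w\le-\eta$, we have $\varphi_\eta=\tilde\varphi\ge W$; this includes a neighbourhood of $(t,x)$. Elsewhere $\varphi_\eta\ge w-\eta\ge W$.

Thus $\varphi_\eta$ and $\varphi$ have the same value and the same first and second derivatives at $(t,x)$, and only the functions $\kappa$ differ. Use $\varphi_\eta\le\tilde\varphi$ for $|e|<\delta$ and $\varphi_\eta\le w$ for $|e|\ge\delta$. It follows that the function $\kappa$ in $F^{\varphi_\eta}$ exceeds the one in $F^\varphi_\delta$ by at most $C\eta(1\wedge|e|^2)$, with $C$ depending on $\delta$. As $f$ is Lipschitz and nondecreasing in $k$, and $0\le l\le L$, the inequality follows.

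For touching from below, change the signs of $C_1,C_2$ and use $\max(\cdot,0)$ in place of $\min(\cdot,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The regularity of $W$ is given by Propositions \ref{det} and \ref{holder}, and $W(T,\cdot)=\Phi$. By Lemma \ref{loc}, it suffices to prove the viscosity inequalities for $F^\varphi$ when $\varphi$ is admissible on some $[t,t_1]$, equals $W$ at $(t,x)$, and lies on one side of $W$ on all of $[t,t_1]\times\R$. We apply Theorem \ref{step} with $t'=t+\eps$ for small $\eps>0$. The constants below do not depend on $\eps$.

(1) \emph{Supersolution.} Let $\varphi\le W$, and suppose that $\sup_u\inf_vF^\varphi(t,x,u,v)>0$. Then there are $u_0\in\UU$ and $\theta>0$ with $F^\varphi(t,x,u_0,v)\ge2\theta$ for all $v\in\VV$. Put $\varphi^\eps(s,\xi)=\varphi(s,\xi)+\theta(t'-s)$. At time $s$ we have $F^{\varphi^\eps}=F^{\varphi+c}-\theta$ with $c=\theta(t'-s)$. By \eqref{Freg} and the compactness of $\VV$, there is $r>0$ such that, for all small $\eps$,
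\[
F^{\varphi^\eps}(s,\xi,u_0,v)\ge0\qquad\text{for }s\in[t,t'],\ |\xi-x|\le r,\ v\in\VV .
\]
With the growth bound in \eqref{Freg}, this gives $(F^{\varphi^\eps})^-(s,\xi,u_0,v)\le C(\xi-x)^2$ for all $\xi$. Also $\varphi^\eps(t',\cdot)\le W(t',\cdot)$. Hence, for the function $\varphi^\eps$ and every $v\in\mathcal V_{t,t'}$, \eqref{moment} with $n=4$ yields
\[
\Delta^-(u_0,v)\le C\eps\,\big\|\sup_s(X_s-x)^2\big\|_t\le C\eps^{3/2}.
\]
Theorem \ref{step}(ii) now gives $W(t,x)\ge W(t,x)+\theta\eps-C\eps^{3/2}$, which is false for small $\eps$.

(2) \emph{Subsolution.} Let $\varphi\ge W$, and suppose that $\sup_u\inf_vF^\varphi(t,x,u,v)<-2\theta<0$. The open sets $\{u:F^\varphi(t,x,u,v)<-2\theta\}$, $v\in\VV$, cover $\UU$. A finite subcover provides a Borel map $\gamma:\UU\to\VV$ with $F^\varphi(t,x,u,\gamma(u))<-2\theta$ for all $u$. Put $\varphi^\eps(s,\xi)=\varphi(s,\xi)-\theta(t'-s)$. As in (1), now by the compactness of $\UU\times\VV$,
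\[
(F^{\varphi^\eps})^+(s,\xi,u,\gamma(u))\le C(\xi-x)^2,\qquad \varphi^\eps(t',\cdot)\ge W(t',\cdot).
\]
Hence $\Delta^+(u,\gamma(u))\le C\eps^{3/2}$ for every $u\in\mathcal U_{t,t'}$. Theorem \ref{step}(i) gives $W(t,x)\le W(t,x)-\theta\eps+C\eps^{3/2}$, again false for small $\eps$.

(3) \emph{The upper value function.} Replace each coefficient $g\in\{b,\sigma,h,f,\Phi\}$ by $-g$ evaluated at $(-x,-y,-z,-k)$, and exchange the two players. This preserves (H2.1) and (H2.2), and it turns a solution of \eqref{fbsde} into its negative. So the lower value function of the new game is $-U(t,-x)$, and all that we have proved applies to it. Passing from $\varphi(s,\xi)$ to $-\varphi(s,-\xi)$ exchanges touching from above and from below, and changes the signs of $\psi$ and $F^\varphi_\delta$ at corresponding points. Since $\sup_v\inf_u(-F^\varphi_\delta)=-\inf_v\sup_uF^\varphi_\delta$, the function $U$ is a viscosity solution of \eqref{upper}.
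\end{proof}

\begin{remark}
The strategy in the proof of Theorem \ref{step}(i) is nonanticipative because the guide solves a forward equation. The forward component of a coupled FBSDE depends, through $Y$, on later values of the controls, so it need not have this property. The proof of the last lemma in the Appendix of \cite{LW} (arXiv version) uses this property for such a component, and we do not see how to justify that step. The argument above does not need it.
\end{remark}

\end{document}
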